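# A Sharp Transient Error Floor for Damping-Free Modular Backstepping With One Mismatched Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**—Composite learning backstepping control (CLBC) uses high-order tuners to dispense with nonlinear damping and high gains. This paper determines how small a transient its control law can deliver under the best adaptive law. The plant is an integrator chain of order $n$ with one unknown parameter in its first equation, whose regressor has nonzero value and slope at a constant set point. Linear plants are included. Initially the tracking error is zero, the estimate is at rest, and the parameter error is at most $\varepsilon$. Let $n\ge4$, $m=\lfloor n/2\rfloor-1$, and let the control gains be bounded by a sufficiently large $k$. Over all tuners with non-increasing estimation error, including those that know the parameter, the least worst-case peak output error has exact order $(\varepsilon/k)^{1+1/(2m)}$. CLBC attains this order for even $n$. If the estimation error need only stay below $M\ge\varepsilon$, the exact order is $(\varepsilon/k)(\varepsilon^2/(Mk))^{1/(2m-1)}$, whereas the infimum is zero for $n\le3$.

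**Index Terms**—Adaptive control, composite learning, high-order tuner, lower bound, mismatched uncertainty, transient performance.

---

A main attraction of adaptive backstepping is that transients can be improved by adapting faster. With tuning functions and zero initial tracking error, the peak error tends to zero as the adaptation gain grows, while the control gains stay fixed [1, Ch. 4]. Modular backstepping separates the controller from the identifier and protects the loop by nonlinear damping [1, Chs. 5–6]. Fast identifiers have also been used to reduce transients in certainty equivalence backstepping [2].

A high-order tuner (HOT) [3] supplies the time derivatives of the estimate, so the controller can compensate for them exactly. HOTs were combined with backstepping in [4], and an $L_\infty$ performance bound for a modular HOT design was derived in [5]. Both designs retain nonlinear damping. Shi, Li, Wen, and Pan [6] removed the damping in their CLBC and assigned the protection of the transient to an additional prediction error in the tuner.

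Several negative results are related. Slow identification can destabilize certainty equivalence control of nonlinear plants [1, Ch. 5], and a particular unnormalized law can destabilize linear plants [7]. The minimax peak bound in [8] holds for all causal controllers of a scalar discrete-time plant and rests on missing information and adversarial disturbances. These works leave two questions open:

1. Can a better tuner make the transient of the damping-free law arbitrarily small?
2. If not, how much control gain can learning save?

This paper answers both for set-point control of an integrator chain with one parameter in its first equation, under Assumption 1 and zero initial tracking error. The contributions are twofold:

1. For $n\ge4$, lower bounds on the peak output error are proved for every tuner that starts at rest and has bounded estimation error. They hold without noise, under persistent excitation, and even if the tuner knows the parameter.
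2. Causal tuners are constructed that match these bounds up to constants for large $k$. They also show that there is no floor for tuners with bounded error when $n\le3$.

The obstruction is a sign-definite drift, quadratic in the $m$th derivative of the estimate. Drifts of this kind are known obstructions to local controllability [9], [10], and we borrow from [10] the use of interpolation to dominate cubic remainders. Here the output is linearly controllable from the estimate, and no bound on the derivatives of the estimate is available. The required bound is obtained by the test function method [11].

*Notation:* $D:=\mathrm d/\mathrm dt$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $n$ and the regressor unless stated otherwise. For $n\ge4$, $m:=\lfloor n/2\rfloor-1$, so $n$ is $2m+2$ or $2m+3$.

## I. Problem Formulation

For $n\ge2$, consider the strict-feedback system

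$$\dot x_1=x_2+\varphi(x_1)\theta,\qquad \dot x_i=x_{i+1}\ \ (2\le i\le n),\qquad y=x_1 \tag{1}$$

with input $u=x_{n+1}$, unknown $\theta\in\mathbb R$, and a constant reference $y_{\rm r}$.

*Assumption 1:* $\varphi\in\mathcal C^\infty$ and $\varphi(y_{\rm r})\varphi'(y_{\rm r})\ne0$.

The linear plant $\varphi=x_1$ with $y_{\rm r}=1$ is an example. Subtract $y_{\rm r}$ from $x_1$, multiply all $x_i$ by $\varphi'(y_{\rm r})/\varphi(y_{\rm r})$, and multiply $\theta$ by $\varphi'(y_{\rm r})$. We may then assume $y_{\rm r}=0$ and $\varphi(0)=\varphi'(0)=1$, so $y$ is the output error.

Let $\hat\theta$ be an estimate and $d:=\theta-\hat\theta$ its error. Differentiation along the estimated model is

$$\mathcal L:=(x_2+\varphi\hat\theta)\frac{\partial}{\partial x_1}+\sum_{i=2}^n x_{i+1}\frac{\partial}{\partial x_i}+\sum_{j\ge0}\hat\theta^{(j+1)}\frac{\partial}{\partial\hat\theta^{(j)}}.$$

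With gains $k_{{\rm c}i}>0$, the control law of [6] is obtained by solving $e_{n+1}=0$ for $u$, where

$$e_0=0,\qquad e_1=y,\qquad e_{i+1}=\mathcal Le_i+k_{{\rm c}i}e_i+e_{i-1}. \tag{2}$$

It yields $\dot{\boldsymbol e}=\Lambda\boldsymbol e+\Phi^Td$ for $\boldsymbol e=[e_1,\dots,e_n]^T$. The regressor $\Phi$ has entries $\psi_i=\varphi\,\partial e_i/\partial x_1$. The tridiagonal matrix $\Lambda$ has diagonal entries $-k_{{\rm c}i}$, superdiagonal entries $1$, and subdiagonal entries $-1$. Since $\psi_1=\varphi(y)$, excitation is persistent while $y$ is small.

For one parameter, the CLBC tuner gives

$$\dot d=-\big(\kappa_1\|H(s)[\Phi]\|^2+\kappa_2H(s)[\Psi(t_{\rm e})]\big)d,\qquad H(s)=\prod_{i=1}^{n-1}\frac{\alpha_i}{s+\alpha_i}. \tag{3}$$

Here $\Psi(t)=\int_{t-\tau_{\rm d}}^t\|\Phi_{\rm s}\|^2$ and $\Phi_{\rm s}^T=(sI-\Lambda)^{-1}[\Phi^T]$. All filters start from zero, all design constants are positive, and $t_{\rm e}\le t$ is a stored sampling instant whose selection rule will not matter.

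*Definition 1:* Fix $\hat\theta_0$, $\varepsilon>0$, and $\boldsymbol x(0)=[0,-\hat\theta_0,0,\dots,0]^T$. A *tuner* is any rule that assigns to each $\theta$ with $|\theta-\hat\theta_0|\le\varepsilon$ a signal $\hat\theta\in W^{n-1,\infty}_{\rm loc}$ with $\hat\theta(0)=\hat\theta_0$ and $\hat\theta^{(j)}(0)=0$ for $1\le j\le n-2$.

These initial conditions give $\boldsymbol e(0)=\boldsymbol 0$. A tuner need not be causal and may use $\theta$.

*Definition 2:* For $M\ge\varepsilon$, the class $\mathcal B_M$ consists of the tuners with $|d|\le M$. The class $\mathcal M\subset\mathcal B_\varepsilon$ consists of those with $|d|$ non-increasing.

The impulse response of $H$ is nonnegative, so (3) belongs to $\mathcal M$ for all design constants.

*Definition 3:* For a class $\mathcal T$, $J_{\mathcal T}(k)$ is the infimum of $\sup_\theta\sup_{t\ge0}|y(t)|$ over tuners in $\mathcal T$ and gains $k_{{\rm c}i}\in(0,k]$. Finite escape counts as an infinite error.

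The objective is to determine $J_{\mathcal M}$ and $J_{\mathcal B_M}$.

## II. Modular Backstepping Error Analysis

### A. Closed-Loop Equation

Define

$$z_1:=y,\qquad z_{i+1}:=\mathcal Lz_i,\qquad w_j:=\frac{\partial z_{j+1}}{\partial x_1},\qquad f_j:=\varphi\,d\,w_j.$$

Write $p(s):=\det(sI-\Lambda)=\sum_{i=0}^na_is^i$. Since (2) is the three-term recursion for this determinant, $e_{n+1}=p(\mathcal L)y$. Along (1), $D=\mathcal L+\varphi d\,\partial/\partial x_1$. The closed loop is therefore

$$\dot z_{j+1}=z_{j+2}+f_j\quad(0\le j<n),\qquad \sum_{i=0}^na_iz_{i+1}=0. \tag{4}$$

Equivalently, $\dot{\boldsymbol z}=A\boldsymbol z+\boldsymbol f$ and $\boldsymbol z(0)=\boldsymbol 0$, where $\boldsymbol z=[z_1,\dots,z_n]^T$ and $A$ is the companion matrix of $p$. For any input, the first part of (4) gives

$$z_{i+1}=y^{(i)}-\sum_{j<i}D^{i-1-j}f_j. \tag{5}$$

Hence the control law is equivalent to

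$$p(D)y=\sum_{i=1}^n\sum_{j<i}a_iD^{i-1-j}f_j. \tag{6}$$

Assign weight $j$ to $y^{(j)}$ and $z_{j+1}$, weight $j+1$ to $\hat\theta^{(j)}$ and $d^{(j)}$, and weight $1$ to $\theta$. A *term* is a product of such factors with a smooth function of $y$.

*Lemma 1:* One has $f_0=\varphi(y)d$. For $j\ge1$:

1. $w_j-\varphi'(y)\hat\theta^{(j-1)}$ is a sum of terms of weight $j$. Each has at least two factors among $z_2,z_3,\dots$ and $\hat\theta,\dot{\hat\theta},\dots$, at least one being of the second kind.
2. For a constant $\bar c_j$,
$$f_j=\bar c_j\theta^jd-d\,d^{(j-1)}+R_j. \tag{7}$$
Here $R_j$ is a sum of terms $F(y)\theta^lg_1\cdots g_q$ of weight $j+1$, and each $g_i$ is a derivative of $y$ or $d$, possibly of order zero. If $q_d$ counts the factors that come from $d$, then $q\ge2$, $q+l\ge3$, $q_d\ge1$, and $q_d+l\ge2$.

*Proof:* Commuting $\partial/\partial x_1$ with $\mathcal L$ gives $w_{j+1}=\mathcal Lw_j+\varphi'\hat\theta w_j$, with $w_0=1$. Part 1 follows by induction.

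By induction with (5), $z_{i+1}$ is a sum of terms of weight $i$ in $\theta$ and the derivatives of $y,d$. Substitute these expressions and $\hat\theta=\theta-d$ into part 1, and multiply by $\varphi d$. In the terms $F(y)\theta^jd$ and $-\varphi\varphi'd\,d^{(j-1)}$, split the coefficient into its value at zero plus $y$ times a smooth function. This gives (7). ∎

A term of $R_j$ thus carries $j+1-l-q_d\le j-1$ derivatives in total, and equality forces $q_d\le2$.

*Passing to time scale $\lambda$* means replacing $t$ by $\lambda t$, $z_i$ by $z_i/\lambda^{i-1}$, and dividing $\theta,\hat\theta,\varepsilon,M$ by $\lambda$. This preserves $y$ and (4)–(7), with $a_i$ replaced by $a_i/\lambda^{n-i}$.

### B. An Energy Estimate

Let $n\ge4$. In this subsection, suppose that a solution exists on $[0,1]$ and

$$|\theta|\le\mu,\qquad |a_i|\le\mu\ \ (i<n),\qquad |y|\le\eta\le\eta_0,\qquad |d|\le M\le\eta_0. \tag{8}$$

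The small constants $\mu$ and $\eta_0\le\mu$ will be fixed in this order, and the constants in Lemmas 2 and 3 do not depend on them. Put $\varepsilon_0:=|d(0)|$ and $\beta:=\eta+\varepsilon_0$.

For $T\in(0,1]$ and $h\in(0,\infty]$, define on $[0,T)$

$$\rho:=T-t,\qquad \partial:=\rho D,\qquad v:=\rho d,\qquad \bar y:=\frac1\rho\int_t^Ty .$$

Let $\omega$ be the probability density on $[0,T]$ proportional to $(1+\rho/h)^{1-n}$, and set

$$\langle F\rangle:=\int_0^TF\omega\,\mathrm dt,\qquad \|g\|_r^2:=\sum_{j=0}^r\langle(\partial^jg)^2\rangle,\qquad W^2:=\|y\|_{m+1}^2+\|v\|_m^2+\eta^2 .$$

All estimates below are uniform in $T$ and $h$. Call a coefficient $F(t,y)$ *regular* if it and its derivatives with respect to $\partial$ and $y$ are $O(1)$ on $|y|\le1$. Both $\rho$ and $\rho/(\rho+h)$ are regular. Three facts will be used.

*(a) Conversion.* One has $\partial\bar y=\bar y-y$ and

$$\rho^{i+j}D^ig=(\partial+j)\cdots(\partial+j+i-1)(\rho^jg).$$

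Thus $\rho^i$ times a term of weight $i$ is a sum of products of $\partial$-derivatives of $y$ and $v$ with regular coefficients. The number of factors is unchanged, and the number of derivatives does not increase.

*(b) Integration by parts.* One has

$$\langle\partial F\rangle=-T\omega(0)F(0)+\Big\langle\Big(1-\frac{(n-1)\rho}{\rho+h}\Big)F\Big\rangle,\qquad T\omega(0)\le1 .$$

By (5), $\boldsymbol z(0)=\boldsymbol 0$, and induction, $y^{(j)}(0)=O(\varepsilon_0)$ for $j\le n-1$. Also $d^{(j)}(0)=0$ for $1\le j\le n-2$. Every boundary term below with at least two factors is therefore $O(\beta^2)$.

*(c) Interpolation.* On a unit interval, for integers $0\le j\le m$ and $r\ge1$ and any $\gamma>0$, one has [12]

$$\|g\|_{W^{j,2m/j}}\le C\|g\|_\infty^{1-j/m}\|g\|_{H^m}^{j/m},\qquad \|g\|_{H^{r-1}}\le\gamma\|g\|_{H^r}+C_\gamma\|g\|_{L^2}. \tag{9}$$

In the variable $\tau=-\log(\rho/T)$, $\partial=\mathrm d/\mathrm d\tau$, and the density $\rho\omega$ varies by a bounded factor on unit intervals. Summing over these intervals proves (9) for the derivative $\partial$ and the measure $\omega\,\mathrm dt$.

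For odd $n$, we temporarily assume

$$|\partial y|\le\mu\quad\text{on }[0,T]. \tag{10}$$

This assumption is removed in Lemma 4.

*Lemma 2:* Assume (8), and (10) if $n$ is odd. Let $P=F\,\partial^{j_1}g_1\cdots\partial^{j_q}g_q$, where $F$ is regular, $q\ge2$, $g_i\in\{y,v,\bar y\}$, and $\sum j_i\le n-2$. If $\sum j_i=2m+1$, suppose that at most two of the $g_i$ equal $v$. Then

$$|\langle P\rangle|\le C_q(\mu^{q-2}W^2+\beta^2).$$

*Proof:* For odd $n$, admit $\partial y$ as a fourth choice of $g_i$. Every choice then satisfies $|g_i|\le\mu$ and $\|g_i\|_m\le CW$.

We first reduce to $\sum j_i\le2m$. Suppose that $\sum j_i=2m+1$, so $n$ is odd. If a factor $\bar y$ or $y$ is differentiated, use $\partial\bar y=\bar y-y$ or $\partial^jy=\partial^{j-1}(\partial y)$. Otherwise, one or two factors $v$ carry all derivatives. Since $2m+1$ is odd, their product is $\partial$ of a sum of like products with $2m$ derivatives. One integration by parts completes the reduction.

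At most one $j_i$ now exceeds $m$. Integrate by parts until none does. This neither increases the derivative count nor decreases the number of factors.

In each resulting product, choose integers $l_i\in[j_i,m]$ with $\sum l_i=2m$. Hölder's inequality with exponents $2m/l_i$ and (9) bound its average by

$$C\prod_i\mu^{1-l_i/m}W^{l_i/m}\le C\mu^{q-2}W^2.\qquad∎$$

*Lemma 3:* Assume (8), and (10) if $n$ is odd. If $\mu$ is small enough, then $W^2\le C(\eta+M)$. If also $h=\infty$ and $(-1)^{m+1}d\ge0$, then $W^2\le C(\eta+\varepsilon_0^2)$.

*Proof: Step 1 (bounding $y$ by $v$).* By (a) and Lemma 1, multiplying (6) by $\rho^n$ gives

$$\partial^ny=\sum_{i<n}\big[F_{1i}\partial^iy+F_{2i}\partial^i(\varphi v)+F_{3i}\partial^iv\big]+R .$$

The coefficients are regular and independent of $y$, and $R$ is a sum of products covered by Lemma 2.

Multiply by $g=y$ for even $n$, or by $g=\bar y$ for odd $n$, and average. On the left, move $n-m-1$ derivatives onto $g$. For both parities, the leading part is $(-1)^{m+1}\langle(\partial^{m+1}y)^2\rangle$. On the right, move derivatives onto $g$ until at most $m+1$ remain on $y$ and at most $m$ remain on $\varphi v$ or $v$. Every product in $gR$ has at least three factors. Therefore

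$$\langle(\partial^{m+1}y)^2\rangle\le CW\big(\|y\|_m+\eta+\|v\|_m+\|\varphi v\|_m\big)+C(\mu W^2+\beta^2).$$

The product rule and Lemma 2 give $\|\varphi v\|_m^2\le C(\|v\|_m^2+\mu W^2+\beta^2)$. By (9), $\|y\|_m\le\gamma W+C_\gamma\eta$. Young's inequality, with $\gamma$ and $\mu$ small, yields

$$W^2\le C(\|v\|_m^2+\beta^2). \tag{11}$$

*Step 2 (the drift).* Let $\chi:=\rho^n\omega$. Integrate $\chi\sum a_iz_{i+1}=0$ by parts using (4). Since $\boldsymbol z(0)=\boldsymbol 0$ and $\chi$ vanishes to order $n$ at $T$,

$$\int_0^Ty\,p(-D)\chi=\sum_{i=1}^n\sum_{j<i}a_i\int_0^Tf_j\,(-D)^{i-1-j}\chi . \tag{12}$$

Each $D^l\chi$ is a regular multiple of $\rho^{n-l}\omega$. Hence the left side is $O(\eta)$, and the $(i,j)$ summand is $a_i\langle F\rho^{j+1}f_j\rangle$ with $F$ regular. Insert (7).

The main linear contribution is $L:=\int_0^Td\,(-D)^{n-1}\chi$. It satisfies $|L|\le C\langle|v|\rangle$, and $L=n!\langle v\rangle$ if $h=\infty$. The other contributions of $f_0$, and those of $\bar c_j\theta^jd$, are $O(\mu\langle|v|\rangle)$.

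The contributions of $R_j$, and those of $d\,d^{(j-1)}$ with $i<n$, have at least three factors or a coefficient $O(\mu)$. By Lemma 2, they are $O(\mu W^2+\beta^2)$.

What remains is

$$-\sum_{l=0}^{n-2}\int_0^Td\,d^{(l)}(-D)^{n-2-l}\chi .$$

Write $\simeq$ for equality up to $O(\|v\|_m\|v\|_{m-1}+\beta^2)$. After integration by parts, the summands with $l<2m$ are $\simeq0$. Set $\chi_*:=\chi$ for even $n$ and $\chi_*:=-\dot\chi$ for odd $n$. Then

$$\int\chi_*\,d\,d^{(2m)}\simeq(-1)^m\int\chi_*(d^{(m)})^2 .$$

For odd $n$ there is one more summand:

$$\int\chi\,d\,d^{(2m+1)}\simeq(-1)^m\int\big(\chi d^{(m)}+m\dot\chi d^{(m-1)}\big)d^{(m+1)}\simeq(-1)^m\Big(m+\frac12\Big)\int\chi_*(d^{(m)})^2 .$$

The remaining sum is thus $\simeq(-1)^{m+1}E$ with $E\ge\int\chi_*(d^{(m)})^2$. Because

$$-\dot\chi=\Big(n-\frac{(n-1)\rho}{\rho+h}\Big)\rho^{n-1}\omega,$$

one has $\chi_*\ge\rho^{2m+2}\omega$ for both parities. By (a), $E\ge\frac12\|v\|_m^2-C\|v\|_{m-1}^2$.

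Substitute these estimates into (12). Use (11), together with $\|v\|_{m-1}\le\gamma\|v\|_m+C_\gamma\|v\|_0$ and $\|v\|_0^2\le\mu\langle|v|\rangle$. For small $\gamma$ and $\mu$,

$$\tfrac14\|v\|_m^2+(-1)^{m+1}L\le C\big(\eta+\varepsilon_0^2+\mu\langle|v|\rangle\big).$$

Since $|v|\le M$ and $\varepsilon_0\le M$, (11) gives the first claim. In the second case, $(-1)^{m+1}L=n!\langle|v|\rangle$ absorbs the last term. ∎

*Lemma 4:* For a sufficiently small $\eta_0$, (8) alone implies

$$\int_0^{1/2}\big[(y^{(m+1)})^2+(d^{(m)})^2\big]\mathrm dt\le C(\eta+M). \tag{13}$$

If $(-1)^{m+1}d\ge0$, the right side can be replaced by $C(\eta+\varepsilon_0^2)$.

*Proof:* Both claims follow from Lemma 3 with $T=1$ and $h=\infty$, once (10) is verified for odd $n$. The function $S(T):=\max_{0\le t\le T}(T-t)|\dot y(t)|$ is continuous, and $S(0)=0$.

Suppose that $S(T)\le\mu$, and take any $h\in(0,T]$. On $h/2\le\rho\le h$, which has length $\log2$ in $\tau$, one has $\rho\omega\ge c$. The embedding $H^1\subset L^\infty$ on this interval, applied to $\partial y$, and Lemma 3 give

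$$h^2\dot y(T-h)^2\le C\|y\|_2^2\le CW^2\le C\eta_0 .$$

Choose $\eta_0$ so that the last bound is at most $\mu^2/4$. Then $S(T)\le\mu$ implies $S(T)\le\mu/2$, and continuity gives $S(1)\le\mu$. ∎

We also take $\eta_0$ so small that $3\cdot2^n\eta_0\le\mu$ and $\varphi\ge1/2$ on $[-\eta_0,\eta_0]$.

## III. High-Order Tuner Design

Let $n\ge2$, $k_{{\rm c}i}=k$, and $k\ge(1+|\hat\theta_0|+M)/\nu$, where $\nu$ is a small constant. Pass to time scale $k$. Then $|\theta|,M\le\nu$, and the coefficients of $p$ are within $O(\nu)$ of those of $(s+1)^n$. In particular, $A$ is uniformly Hurwitz.

Fix a smooth non-increasing function $b$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For $\delta\in(0,1/4]$, put

$$\Delta:=\varepsilon\delta+\varepsilon^2\delta^{1-2m}\quad(n\ge4),\qquad \Delta:=\varepsilon\delta+\varepsilon^2\quad(n\le3).$$

*Lemma 5:* Suppose that $d=d(0)b(t/\delta)+r$ on $[0,2\delta]$, with $r^{(j)}=O(\varepsilon\delta^{1-j})$ for $0\le j\le n-2$. For small $\nu$, the solution exists on $[0,2\delta]$ and satisfies

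$$z_i=O(\varepsilon\delta+\varepsilon^2\delta^{3-i}),\qquad 1\le i\le n. \tag{14}$$

Moreover, $\boldsymbol z=O(\Delta)$ on $[\delta,2\delta]$.

*Proof:* Suppose that $|z_1|\le1$ and $|z_{i+1}|\le1+\varepsilon\delta^{1-i}$ for $1\le i<n$, up to some time. Each factor of weight $i$ in part 1 of Lemma 1 is then $O(1+\varepsilon\delta^{1-i})$. Hence $f_0=O(\varepsilon)$ and, for $j\ge1$,

$$f_j=-\varphi\varphi'd\,d^{(j-1)}+O(\varepsilon+\varepsilon^2\delta^{2-j})=O(\varepsilon+\varepsilon^2\delta^{1-j}).$$

The $(i,l)$ entry of $e^{At}$ is $O(t^{\max\{l-i,0\}})$, so variation of constants gives (14). This strictly improves the supposed bounds, which therefore hold throughout $[0,2\delta]$.

The last claim follows from (14), except for $z_n$ when $n=2m+3\ge5$. In that case, $\varphi\varphi'=1+O(\varepsilon\delta)$ gives

$$\dot z_n=-d(0)^2\delta^{2-n}\big(b\,b^{(2m+1)}\big)(t/\delta)+O(\varepsilon+\varepsilon^2\delta^{3-n}).$$

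The first term integrates to zero over $[0,\delta]$ by parts and vanishes afterward. The second integrates to $O(\Delta)$. ∎

*Design 1 (monotone error, $n\ge4$).* Take $d=d(0)b(t/\delta)$ and $\delta=\varepsilon^{1/(2m)}$, so that $\Delta=2\varepsilon\delta$. After time $\delta$, one has $\dot{\boldsymbol z}=A\boldsymbol z$. Lemma 5 gives $\sup|y|=O(\varepsilon^{1+1/(2m)})$.

*Design 2 (bounded error, $n\ge2$).* This design learns faster and then moves the estimate again to keep the drift out of the output. For a $\delta$ chosen below, let $y^\circ$ be the response to $d=d(0)b(t/\delta)$, and use this $d$ on $[0,\delta]$. For $t\ge\delta$, prescribe

$$y(t)=b(t)\Big[y^\circ(\delta)+\int_\delta^t\dot y^\circ(t')\,b(t'/\delta-1)\,\mathrm dt'\Big]. \tag{15}$$

Define $d$ by solving (6) with zero initial data at $t=\delta$. This is an ordinary differential equation of order $n-1$ in $d$, with leading coefficient $\varphi(y)$. Since (6) is equivalent to the control law, the closed-loop output is (15).

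On $[\delta,2\delta]$, (4) and (14) give $y=O(\varepsilon\delta)$ and $y^{(i)}=O(\varepsilon\delta^{2-i})$ for $1\le i\le n$. At time scale $1/\delta$, this interval has unit length and the left side of (6) is $O(\varepsilon\delta^2)$. Every term on the right contains $d$ or one of its derivatives. Gronwall's inequality gives, after scaling back, $d^{(j)}=O(\varepsilon\delta^{1-j})$ for $j\le n-2$.

Lemma 5 now gives $\boldsymbol z(2\delta)=O(\Delta)$. All derivatives of $y$ vanish at $2\delta$. Solving (5) successively for $d,\dot d,\dots$ shows that $\boldsymbol\xi:=[d,\dots,d^{(n-2)}]^T$ is $O(\Delta)$ there, provided $\Delta\le1$.

For $t\ge2\delta$, $y$ and its derivatives are $O(\varepsilon\delta)$, and they vanish for $t\ge1$. While $\|\boldsymbol\xi\|\le1$, (6) and (7) give

$$p_1(D)d=O(\varepsilon\delta)\mathbf 1_{t\le1}+O\big((\nu+\|\boldsymbol\xi\|)\|\boldsymbol\xi\|\big),\qquad p_1(s):=\frac{p(s)-p(0)}s .$$

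The roots of $((s+1)^n-1)/s$ are $e^{2\pi\mathrm ij/n}-1$ for $1\le j<n$, so $p_1$ is uniformly Hurwitz. For small $\nu$ and $\Delta$, a quadratic Lyapunov function shows that $\boldsymbol\xi$ stays $O(\Delta)$ and decays exponentially.

Thus $\sup|y|=O(\varepsilon\delta)$, and $|d|\le C\Delta$ for $t\ge\delta$. It remains to ensure $C\Delta\le M$. For $n\ge4$, take $\delta=K(\varepsilon^2/M)^{1/(2m-1)}$. Then

$$\Delta\le M(\delta+K^{1-2m}),\qquad \delta\le K\nu^{1/(2m-1)},$$

so it suffices to choose $K$ large and then $\nu$ small. For $n\le3$, one has $\Delta\le M(\delta+\nu)$, and every sufficiently small $\delta$ works.

Both designs are causal. They hold $\hat\theta=\hat\theta_0$ on $[0,\delta/2]$, after which the first plant equation gives

$$\theta=\frac{y(\delta/2)-\int_0^{\delta/2}x_2}{\int_0^{\delta/2}\varphi(y)}.$$

The rest of the estimate is computed from this value.

*Design 3 (CLBC, even $n\ge4$).* In the original units, choose

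$$\delta=K(\varepsilon/k)^{1/(n-2)},\qquad \alpha_i=k/\delta,\qquad \kappa_1=k^{3-2n}/\delta,\qquad \kappa_2=\kappa_1/\tau_{\rm d}. \tag{16}$$

With $w_j$ measured at time scale $k$, (2) gives

$$k^{1-i}\psi_i=\varphi(y)\Big(1+O(\nu)+O\Big(\sum_{j=1}^{n-1}|w_j|\Big)\Big).$$

Suppose that the scaled signals $\boldsymbol z,\hat\theta,\dots,\hat\theta^{(n-2)}$ stay below a small constant $c_1$, up to some time. Then $k^{1-n}\psi_n\ge1/2$ and $k^{1-n}\|\Phi\|\le2$. Since $\Lambda+\Lambda^T=-2kI$, one has $\|\Phi_{\rm s}\|\le\sup\|\Phi\|$, and hence $\kappa_2\Psi\le4k/\delta$.

In the fast time $\sigma=kt/\delta$, the filter is $(s+1)^{1-n}$, and (3) reads $\mathrm dd/\mathrm d\sigma=-Gd$. The function $G\ge0$ and its first $n-2$ derivatives are $O(1)$. Moreover, $G\ge(H[1])^2/4\ge c$ for $\sigma\ge1$. At time scale $k$, it follows that

$$|d^{(j)}(t)|\le C\varepsilon\delta^{-j}e^{-ct/\delta},\qquad 0\le j\le n-1 .$$

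For $j\le n-2$ and $\delta\le1$, this is at most $CK^{2-n}$. Also $\boldsymbol f=O(|d|)$, so $\boldsymbol z=O(\varepsilon\delta)$. Taking $K$ large and then $\nu$ small strictly improves the supposed bounds. They hold for all time, $\boldsymbol z$ and $d$ decay exponentially, and $\sup|y|=O(\varepsilon^{1+1/(2m)})$.

## IV. Theoretical Guarantees

### A. Limits on Parameter Convergence

A small output error limits how fast the estimate can move.

*Theorem 1:* Consider (1) and (2) under Assumption 1, with $n\ge4$, $k\ge1+|\hat\theta_0|+M$, gains in $(0,k]$, and a tuner in $\mathcal B_M$. If the solution exists on $[0,\eta_0/k]$ and $|y|\le\eta\le\eta_0$ there, then

$$\int_0^{\eta_0/(2k)}(\hat\theta^{(m)})^2\,\mathrm dt\le Ck^{2m+1}\Big(\eta+\frac Mk\Big).$$

*Proof:* The eigenvalues of $\Lambda$ have modulus at most $k+2\le3k$. At time scale $k/\eta_0$, therefore, $|a_i|\le3\cdot2^n\eta_0\le\mu$ for $i<n$, and (8) holds. Apply (13) and scale back. ∎

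*Corollary 1:* Under Assumption 1, let $n\ge4$ and $\theta\ne\hat\theta_0$, and fix all CLBC parameters except $\kappa_1$. For all sufficiently large $\kappa_1$, the solution escapes in finite time or has $\sup|y|>\eta_0$. The constant $\eta_0$ depends on neither the gains nor the initial parameter error.

*Proof:* Suppose that this fails along a sequence $\kappa_1\to\infty$. Then $\psi_1\ge1/2$, so (3) gives

$$|d(t)|\le|d(0)|\exp\Big(-\frac{\kappa_1}4\int_0^t(H[1])^2\Big)\to0\quad\text{for each }t>0 .$$

Apply Theorem 1 with $M=\varepsilon=|d(0)|$ and any admissible $k$. Taylor's formula gives $|d(t)-d(0)|\le C't^{m-1/2}$ for $t\le\eta_0/(2k)$, with $C'$ independent of $\kappa_1$. For small fixed $t$, this is a contradiction. ∎

### B. Limits on Transient Performance

*Theorem 2:* Consider (1) and (2) under Assumption 1, and take $M=\varepsilon$ in statements about $\mathcal M$.

1. If $n\ge4$ and $k\ge1+|\hat\theta_0|+M$, then
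$$J_{\mathcal M}(k)\ge c\Big(\frac\varepsilon k\Big)^{1+\frac1{2m}},\qquad J_{\mathcal B_M}(k)\ge c\,\frac\varepsilon k\Big(\frac{\varepsilon^2}{Mk}\Big)^{\frac1{2m-1}}. \tag{17}$$
2. If $n\ge4$ and $k\ge C(1+|\hat\theta_0|+M)$, both bounds are attained up to constant factors by causal tuners for which $y$ and $d$ converge to zero exponentially. For even $n$, CLBC with (16) attains the first bound up to a constant factor.
3. If $n\in\{2,3\}$ and $k\ge C(1+|\hat\theta_0|+M)$, then $J_{\mathcal B_M}(k)=0$, also when only causal tuners are allowed.

*Proof:* Parts 2 and 3 are Designs 1–3 in the original units.

For part 1, fix the gains and the tuner, and choose $\theta$ so that $d(0)=(-1)^{m+1}\varepsilon$. Pass to time scale $k/\eta_0$, and put $\eta:=\sup|y|$. Both right sides of (17) are $O(\varepsilon)$ in these units. We may therefore assume that the solution is global and $\eta\le c_0\varepsilon$ for a small constant $c_0$. Then (8) holds, as in Theorem 1.

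For $\delta\in(0,1/2]$, the Taylor polynomial of $y$ of degree $m$ at zero is bounded on $[0,\delta]$ by

$$\eta+C\delta^{m+1/2}\|y^{(m+1)}\|_{L^2(0,1/2)}.$$

Its derivative at zero is $\dot y(0)=d(0)$; in particular, $\eta>0$. Equivalence of norms on polynomials of degree at most $m$ gives

$$\varepsilon\le C_0\Big(\frac\eta\delta+\delta^{m-1/2}\|y^{(m+1)}\|_{L^2(0,1/2)}\Big).$$

Take $\delta=2C_0\eta/\varepsilon$, which is admissible for small $c_0$. Then

$$\frac{\varepsilon^{2m+1}}{\eta^{2m-1}}\le C\int_0^{1/2}(y^{(m+1)})^2\,\mathrm dt . \tag{18}$$

By Lemma 4 and $\eta\le\varepsilon\le M$, the right side is $O(M)$. This proves the bound for $\mathcal B_M$.

For a tuner in $\mathcal M$, $d$ cannot change sign, so the right side of (18) is $O(\eta+\varepsilon^2)$. Hence $\eta^{2m}\ge c\varepsilon^{2m+1}$ or $\eta\ge c\varepsilon$. Either inequality proves the bound for $\mathcal M$. ∎

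## V. Illustrative Studies

*Case 1: A linear plant.* Take $n=4$ and, before normalization, $\varphi=x_1$ and $y_{\rm r}=1$. Then $w_3=\ddot{\hat\theta}+3\hat\theta\dot{\hat\theta}+\hat\theta^3$, so $\dot z_4$ contains $-d\ddot d$. Removing an error $\varepsilon$ from rest to rest in time $\delta$ injects

$$-\int_0^\delta d\,\ddot d=\int_0^\delta\dot d^{\,2}\ge\frac{\varepsilon^2}{\delta}.$$

The HOT cancels the additive derivative terms, but the derivatives re-enter through the regressor. At time scale $k$, balancing this drift against the error $\varepsilon\delta$ accumulated during learning explains the exponent $3/2$.

Table I lists the exponents from Theorem 2. A frozen estimate already achieves $O(\varepsilon/k)$ for large $k$, because $\boldsymbol f=O(\varepsilon)$ in the scaled system (4). The advantage of the best tuner in the exponent therefore vanishes as $n$ grows.

**Table I. Exponent of $\varepsilon/k$ in the optimal peak error**

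| Order $n$ | 4, 5 | 6, 7 | 8, 9 | $n\to\infty$ |
|---|---|---|---|---|
| Class $\mathcal M$ | 3/2 | 5/4 | 7/6 | 1 |
| Class $\mathcal B_\varepsilon$ | 2 | 4/3 | 6/5 | 1 |

*Case 2: Restoring the damping.* Replace $k_{{\rm c}i}$ in (2) by $k_{{\rm c}i}+k_{\rm d}\psi_i^2$ with any $k_{\rm d}>0$. The usual completion of squares [1] gives $D\|\boldsymbol e\|^2\le nd^2/(2k_{\rm d})$. With $d=d(0)b(t/\delta)$,

$$\sup y^2\le\frac{n\varepsilon^2\delta}{2k_{\rm d}}\to0\quad\text{as }\delta\to0 .$$

Any positive damping coefficient thus removes the floor (17).

## VI. Conclusions

For the plant (1) under Assumption 1, this paper has determined, up to constants and for large gain bounds, the best set-point transient of damping-free modular backstepping over all tuners that start at rest and have monotone or bounded error. From order four onward, learning cannot replace control gain, and too large a prediction error weight in CLBC produces an error independent of the initial uncertainty. These results leave the convergence statements of [6] untouched and limit the transient performance obtainable from its control law. Designs 1 and 2 use noise-free measurements, and whether the CLBC tuner itself is order-optimal for odd $n$ remains open.
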